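# On the Minimax Rates for the Joint Laplace Transform of Hölder Volatilities under Poisson Sampling, with Application to Testing Volatility Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Jiang, Liu and Meng (2025) estimate the joint Laplace transform of two volatilities from lagged increments, which removes the correlation between prices. We show that under Poisson sampling the lag has an unavoidable cost, and we compute it. Suppose that $d$ volatilities are mean-square Hölder of order $H\le 1/2$, with suitable conditions on drift, jumps and leverage. Prices are observed without noise on $[0,T]$, at exogenous Poisson times of intensity $n$. The minimax rate is
$$(Tn)^{-1/2}\vee (Tn^{m+1})^{-2H/(4H+m)}.$$
Here $m=1$ for synchronous prices known to be uncorrelated, $m=d$ for synchronous prices with unknown time-varying correlation, and $m=2d-1$ for independent clocks. For two stationary mixing volatilities with $H=1/2$, dependence of order $T^{-1/2}$ in the transform is detectable exactly when $T=O(n^4)$, $O(n^3)$ and $O(n^{8/3})$, respectively. For deterministic Hölder volatilities on a fixed span, without drift or jumps, the last two rates are those of $d=2$ in every dimension. The lower bounds are not claimed for the smaller class of Itô semimartingale volatilities.

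## 1 Introduction

High-frequency prices carry information about the whole distribution of volatility. Todorov and Tauchen (2012) recover its Laplace transform by averaging cosines of normalized returns. Li, Todorov and Tauchen (2013) estimate its occupation times, and Jacod and Rosenbaum (2013) estimate smooth integrated functionals efficiently.

The joint distribution of several volatilities has been studied more recently. Feng, Jiang, Liu and Meng (2025), hereafter FJLM, pair a return of one asset with the next return of another. The Brownian increments involved are then independent, and the price correlation drops out. On a grid of mesh $1/n$ they obtain the rate $n^{-1/2}$, and a test of volatility independence when $T/n\to0$. They leave the theory for asynchronous observations and for more than two assets open. Christensen, Liu, Liu and Potiron (2026) estimate the volatility copula, also on a grid and for semimartingale volatility. Chen (2019) treats volatility functionals from asynchronous data by Fourier methods.

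These works do not determine whether the lag is necessary, or what it costs. We answer both questions for
$$L_T(u)=\frac1T\int_0^T\exp\Big(-\sum_{j=1}^d u_j(\sigma^j_t)^2\Big)dt,$$
over a Hölder class that admits both semimartingale and rough volatility. For two assets the results are as follows. The last column concerns stationary mixing volatilities.

| Sampling | Rate for $T=1$, $H<1/4$ | Longest span with rate $T^{-1/2}$, $H=1/2$ |
|---|---|---|
| One Poisson clock, no correlation | $n^{-4H/(4H+1)}$ | $n^4$ |
| One Poisson clock, unknown correlation | $n^{-6H/(4H+2)}$ | $n^3$ |
| Independent Poisson clocks | $n^{-8H/(4H+3)}$ | $n^{8/3}$ |
| Regular grid | $n^{-2H}$ | at least $n^2$ |

Unknown correlation therefore costs a power of $n$, although the target does not involve it. Asynchronicity costs a further power, yet on a fixed span with $H<1/4$ it still beats a synchronous grid.

The first and last fixed-span exponents are familiar from variance estimation in regression, under random design (Shen, Gao, Witten and Han, 2020) and fixed design (Wang, Brown, Cai and Levine, 2008). From that literature we take the use of unusually close design points and of priors built on small cells; see also Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). To our knowledge, the exponents with $m=d$ and $m=2d-1$ are new. They come from perturbations of the covariance matrix that no $d-1$ increments can detect. We construct these with Cayley's determinant operator, in the symmetric form of Gårding (1948).

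Section 2 gives the model and the estimator. Section 3 states the minimax rates, and Section 4 treats long spans and testing. Section 5 concludes, and the Appendix contains the proofs.

## 2 Setup

Fix $d\ge2$, $H\in(0,1/2]$ and $K\ge4$. The span $T\ge1$ and the sampling intensity $n\ge d+1$ are free. On a filtered probability space, let
$$X_t=X_0+\int_0^t b_s\,ds+\int_0^t\Sigma_s\,dW_s+J_t\in\mathbb R^d,$$
where $W$ is a standard Brownian motion of dimension at least $d$ and $J$ is adapted and càdlàg. Write $\Sigma^j$ for the $j$th row of $\Sigma$, and put $\sigma^j=|\Sigma^j|$ and $c=\Sigma\Sigma^\top$.

**Assumption 1.** For $0\le t<s\le t+1$,
$$\mathbb E|\sigma_s-\sigma_t|^2\le K(s-t)^{2H},\qquad \mathbb E\Big[1\wedge\frac{|J_s-J_t|}{\sqrt{s-t}}\Big]\le K(s-t)^{2H}.$$

The second bound holds, for large enough $K$, if $J$ is a sum of jumps whose Lévy kernel $F_t$ satisfies $\sup_t\mathbb E\int(1\wedge|x|^\beta)F_t(dx)<\infty$ with $0\le\beta\le1$ and $2H\le1-\beta/2$.

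**Assumption 2.** For every $t$ there is a $\sigma$-field $\mathcal G_t\supset\mathcal F_t$ such that $(W_s-W_t)_{s\ge t}$ is a Brownian motion for $(\mathcal G_t\vee\mathcal F_s)_{s\ge t}$. For $s\in(t,t+1]$ there are jointly measurable decompositions
$$\Sigma_s=\bar\Sigma_s+\Lambda_s+R_s,\qquad \Lambda_s=\int_t^s g(s,v)\,dW_v,\qquad b_s=\bar b_s+b'_s,$$
in which $\bar\Sigma$, $g$ and $\bar b$ are $\mathcal G_t$-measurable, and
$$\mathbb E|\Lambda_s|^2\le K(s-t)^{2H},\quad \mathbb E|R_s|^2\le K(s-t)^{4H},\quad \mathbb E|\bar b_s|^2\le K,\quad \mathbb E|b'_s|\le K(s-t)^{2H-1/2}.$$

Assumption 2 says that leverage is linear to first order. If the paths of $b$ and $\Sigma$ are $\mathcal F_0$-measurable, the bound $\mathbb E|b_s|^2\le K$ suffices.

The model of FJLM is covered when it is driven by $W$, with deterministic correlations, and by one Poisson measure. To see this, freeze the coefficients of $\sigma$ at time $t$ and put the Poisson measure in $\mathcal G_t$. If their jump moment of order $\beta<1$ is bounded uniformly in time, both assumptions hold with $2H=1-\beta/2$.

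The observation times are independent of the model. The data are the times in $[0,T]$ and the increments of each asset between its successive times. We consider four designs.

- **(P1)** All assets share one Poisson clock of intensity $n$, and $\Sigma$ is known to be diagonal. Put $m=1$.
- **(P2)** All assets share one such clock, and $\Sigma$ is unrestricted. Put $m=d$.
- **(P3)** The assets have independent Poisson clocks of intensity $n$. Put $m=2d-1$.
- **(G)** All assets are observed at the times $i/n$. Put $m=\infty$.

Let $\mathcal P$ be the class of models satisfying Assumptions 1 and 2, with $\Sigma$ diagonal under (P1). Define
$$r_m=(Tn)^{-1/2}\vee(Tn^{m+1})^{-2H/(4H+m)},\qquad r_\infty=(Tn)^{-1/2}\vee n^{-2H}.$$

We now construct the estimator. For an interval $I$, let $\Delta_IX^j$ be the increment of $X^j$ over $I$, and put
$$\Gamma_j(I)=\cos\big(\sqrt{2u_j}\,\Delta_IX^j/\sqrt{|I|}\big).$$
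For each window $[t,t+h]$ and shift $k\in\{1,\dots,d\}$, define an event $\Omega_{t,k}$ and intervals $I_j^{t,k}$ as follows, with indices taken modulo $d$.

- Under (P1), the window contains exactly two observation times. Every asset uses the interval between them.
- Under (P2) and (G), the window contains exactly $d+1$ times. Asset $j$ uses the $(j+k)$th of the $d$ intervals between them.
- Under (P3), split the window into $d$ equal slots. Each clock $j$ has exactly two times in slot $j+k$, and asset $j$ uses the interval between them.

Let $q_h=\mathbb P(\Omega_{t,k})$ and
$$\xi_t=\frac1{d\,q_h}\sum_{k=1}^d\mathbf 1_{\Omega_{t,k}}\prod_{j=1}^d\Gamma_j(I_j^{t,k}),\qquad \hat L(u)=\frac1T\int_0^{T-h}\xi_t\,dt.$$
For the Poisson designs we take
$$h=h_*\wedge n^{-1},\qquad h_*=(Tn^{m+1})^{-1/(4H+m)},$$
so that $q_h\asymp(nh)^{m+1}$. Under (G) we take $h=(d+1)/n$, so that $q_h=1$ for almost every $t$. In that case $\hat L$ is a symmetrized form of the overlapped estimator of FJLM.

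## 3 Asymptotic results

A Poisson design provides about $Tn(nh)^m$ usable clusters of diameter $h$, and averaging over shifts leaves a bias of order $h^{2H}$. Balancing the two errors gives the following bound.

**Theorem 1.** *In each design, for every probability measure $\lambda$ on $[0,\bar u]^d$,*
$$\sup_{\mathcal P}\mathbb E\|\hat L-L_T\|_{L^2(\lambda)}\le C\,r_m,$$
*where $C$ depends only on $d,H,K,\bar u$.*

Our main result is that no estimator does better.

**Theorem 2.** *Fix $u\in(0,\infty)^d$. In each design,*
$$\inf_{\tilde L}\sup_{\mathcal P}\mathbb E|\tilde L-L_T(u)|\ge C^{-1}r_m,$$
*where $C$ depends only on $d,H,K,u$. The bound already holds over models with $b=J=0$, $\Sigma$ independent of $W$, and the eigenvalues of $c$ in $[3/4,5/4]$. Except under (P2), $\Sigma$ may also be taken diagonal.*

**Remark 1.** A small example shows why a lag is needed. Let $\theta$ be uniform on $[0,2\pi]$, and put
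$$M=\cos\theta\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad M'=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$
For every $z$, the variables $z^\top Mz$ and $z^\top M'z$ have the same law. Hence, for $0<\epsilon<1$, one draw from $N(0,I_2+\epsilon M)$ has the same law as one draw from $N(0,I_2+\epsilon M')$. Yet the two variances move together in the first model and in opposite directions in the second.

**Remark 2.** In their Section 5.2, FJLM suggest an asynchronous estimator that pairs an interval $I$ of one asset with an interval $I'\supset I$ of the other. With unit volatilities and correlation $\rho$, their cosine has conditional mean
$$\exp\big(-u_1-u_2-2\rho\sqrt{u_1u_2|I|/|I'|}\big).$$
Under (P3), the law of $|I|/|I'|$ does not depend on $n$, so the bias persists when $\rho u_1u_2\ne0$. The disjoint slots in $\hat L$ remove it.

For $d\ge3$, the least favourable volatilities in Theorem 2 have rare, brief spikes. When these are excluded, the dimension no longer affects the fixed-span rate.

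**Theorem 3.** *Let $T=1$ and fix $u\in(0,\infty)^d$. Restrict $\mathcal P$ to models with $b=J=0$ and deterministic $\Sigma$. For every $d\ge2$, the minimax risk is of order*
$$n^{-1/2}\vee n^{-6H/(4H+2)}\ \text{ under (P2)},\qquad n^{-1/2}\vee n^{-8H/(4H+3)}\ \text{ under (P3)}.$$

The estimator for Theorem 3 uses very short increments for at most two assets at a time.

## 4 Joint infill and long-span asymptotics

To study the stationary law of the volatilities, we add a mixing condition.

**Assumption 3.** The process $\sigma$ is strictly stationary, and its strong mixing coefficients satisfy $\int_0^\infty\alpha(t)\,dt\le K$.

Let $\mathcal P_{\rm st}\subset\mathcal P$ be the resulting class. Put $\mu(u)=\mathbb EL_T(u)$ and
$$\varrho_m=T^{-1/2}\vee(Tn^{m+1})^{-2H/(4H+m)}.$$
For $d=2$ we measure dependence, as FJLM do, by
$$D=\big\|\mu(u_1,u_2)-\mu(u_1,0)\mu(0,u_2)\big\|_{L^2([0,1]^2)}.$$
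The null hypothesis is that $\sigma_t^1$ and $\sigma_t^2$ are independent. The *total error* of a test is the sum of its worst-case error probabilities of the two kinds over $\mathcal P_{\rm st}$.

**Theorem 4.** *Consider any of the designs (P1)–(P3).*

*(a) For fixed $u\in(0,\infty)^d$, $\ \inf_{\tilde\mu}\sup_{\mathcal P_{\rm st}}\mathbb E|\tilde\mu-\mu(u)|\asymp\varrho_m$.*

*(b) Let $d=2$ and $\gamma\in(0,1)$. There are constants $0<a<a'$, independent of $T$ and $n$, with the following properties. Some test has total error at most $\gamma$ against $D\ge a'\varrho_m$. Every test has total error at least $1-\gamma$ against $D\ge a\varrho_m$.*

Comparing the two terms of $\varrho_m$, and using Theorem 1, gives the sharp condition on the span.

**Corollary 1.** *Under (P1)–(P3), the rates in Theorem 4 are $O(T^{-1/2})$ if and only if $T=O(n^{4H(m+1)/m})$. If $T=o(n^{4H(m+1)/m})$, then $\sqrt T\,\|\hat L-L_T\|_{L^2(\lambda)}\to0$ in probability, for $\lambda$ as in Theorem 1.*

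Under (G), Theorem 1 shows in the same way that $T=O(n^{4H})$ is sufficient. We do not prove a stationary lower bound for the grid.

## 5 Conclusion

We have found the minimax rates for the joint Laplace transform over a mean-square Hölder class, and the corresponding detection boundary for the dependence of two volatilities. Under Poisson sampling, the rate is set by the number of observation times that must fall close together. This number is $2$ for uncorrelated synchronous prices, $d+1$ when the correlation is unknown, and $2d$ for independent clocks.

Several questions remain. Our least favourable volatilities do not satisfy the semimartingale assumption of FJLM with uniform constants, so longer spans may be possible in that smaller class. The lower bound under (P2) uses a correlation as irregular as the volatilities, and does not cover correlations known to be smooth. We have also not treated adaptation to $H$ or microstructure noise.

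## 6 Appendix: proofs

Constants $C$ do not depend on $T$, $n$ or $h$. We write $\langle f\rangle_I=|I|^{-1}\int_If$, $A_j(s)=e^{-u_j(\sigma_s^j)^2}$ and $G=\prod_jA_j$. We prove four lemmas first.

The first lemma adapts the parity argument used by Todorov and Tauchen (2012) and FJLM.

**Lemma 1.** *Let $h\le1$, and let $I_1,\dots,I_d\subset[t,t+h]$ be deterministic intervals. Suppose that their interiors are disjoint, or that $\Sigma$ is diagonal. There is a variable $\mathcal R$ with $\mathbb E\mathcal R\le Ch^{2H}$ such that, for every $u\in[0,\bar u]^d$,*
$$\Big|\mathbb E\Big[\prod_j\Gamma_j(I_j)-\prod_j\langle A_j\rangle_{I_j}\,\Big|\,\mathcal F_t\Big]\Big|\le\mathcal R.$$

*Proof.* It suffices to condition on $\mathcal G_t$. All remainder bounds below are uniform in $u$. If $\Sigma$ is diagonal, discard the off-diagonal entries of $\bar\Sigma$, $\Lambda$ and $R$. Put
$$Z_j=|I_j|^{-1/2}\int_{I_j}\bar\Sigma^j\,dW,\qquad V_j=|I_j|^{-1/2}\Big(\int_{I_j}\Lambda^j\,dW+\int_{I_j}\bar b^j\,ds\Big),$$
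and $F(z)=\prod_j\cos(\sqrt{2u_j}z_j)$.

Since $F$ is bounded and Lipschitz, Assumptions 1 and 2 show that dropping $R$, $b'$ and $J$ costs $O(h^{2H})$ in $L^1$. What remains is
$$F(Z+V)=F(Z)+\nabla F(Z)\cdot V+O(|V|^2),\qquad \mathbb E|V|^2\le Ch^{2H}.$$
Reflecting $W-W_t$ sends $(Z,V)$ to $(-Z,V)$. As $\nabla F$ is odd, the middle term has conditional mean zero. The $Z_j$ are conditionally independent centred Gaussians, so
$$\mathbb E[F(Z)\mid\mathcal G_t]=\Phi(\bar\Sigma),\qquad \Phi(x)=\exp\Big(-\sum_ju_j\langle|x^j|^2\rangle_{I_j}\Big).$$

The map $\Phi$ has bounded first and second derivatives on $\bigoplus_jL^2(I_j,ds/|I_j|)$. Hence
$$\Phi(\Sigma)=\Phi(\bar\Sigma)+\Phi'(\bar\Sigma)\Lambda+O(\|\Lambda\|^2+\|R\|).$$
The linear term has conditional mean zero, and the remainder is $O(h^{2H})$ in $L^1$.

Finally, both $e^{-u_j\langle(\sigma^j)^2\rangle}$ and $\langle A_j\rangle$ differ from $e^{-u_j\langle\sigma^j\rangle^2}$ by at most $C\langle(\sigma^j-\langle\sigma^j\rangle)^2\rangle$, with averages over $I_j$. By Assumption 1 this has expectation $O(h^{2H})$. ∎

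For the lower bounds, let $\mathcal S$ be the space of symmetric $d\times d$ matrices under (P2), and of diagonal matrices under (P1) and (P3). Identify $\mathcal S$ with $\mathbb R^\nu$ through its free entries.

**Lemma 2.** *There are a nonzero smooth $\varphi\ge0$ with compact support in $(0,1)^\nu$, and an even function $\omega$ supported in $[-1,1]^\nu$ with $|\omega|\le4^{-\nu}$, such that for every $B\in\mathcal S$,*
$$\int e^{-\operatorname{tr}BM}\omega(M)\,dM=\det B\int\big(e^{-\operatorname{tr}BM}+(-1)^de^{\operatorname{tr}BM}\big)\varphi(M)\,dM.\tag{1}$$

*Proof.* Let $\partial$ be the symmetric matrix of operators with $\partial_{jj}=\partial/\partial M_{jj}$ and $\partial_{jk}=\frac12\partial/\partial M_{jk}$ for $j<k$. In the diagonal case, set the off-diagonal operators to zero. Then $\partial_{jk}e^{-\operatorname{tr}BM}=-B_{jk}e^{-\operatorname{tr}BM}$.

Take any $\varphi$ as described, and put $\omega_+=\det(\partial)\varphi$ and $\omega(M)=\omega_+(M)+\omega_+(-M)$. Integration by parts gives (1). Multiplying $\varphi$ by a small constant gives the bound on $\omega$. ∎

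Let $\pi$ be the law on $\mathcal S$ whose free entries are independent, each with law $\frac12\delta_0+\frac12\mathrm{Unif}[-1,1]$. Its absolutely continuous part has density $4^{-\nu}$ on the cube. For $p,\eta\in(0,1]$, put
$$\pi_0=(1-p)\delta_0+p\pi,\qquad \pi_1=\pi_0+p\eta\,\omega(M)\,dM.$$
Taking $B=0$ in (1) gives $\int\omega=0$. So both are probability laws, both are invariant under $M\mapsto-M$, and both give mass at least $(1-p)\vee2^{-\nu}$ to $\{0\}$.

A *cell model* is defined as follows. Take a locally finite partition of $\mathbb R$ into intervals $Q$, called cells, of length at most $h$. Take a function $\psi$ with $|\psi|\le1$ and $\int_Q\psi=0$ for every cell. Draw independent marks $M_Q\sim\pi_i$, measurable with respect to $\mathcal F_0$. For $\epsilon\le1/(4d)$, set
$$c_t=I_d+\epsilon\psi(t)M_Q\quad(t\in Q),\qquad dX_t=c_t^{1/2}dW_t.$$
Let $\mathbb P_i$ be the law of the data.

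**Lemma 3.** *Under (P1)–(P3), if $nh\le1$, then*
$$\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\le C\eta^2p^2\epsilon^4\,Tn^{m+1}h^m.$$

*Proof.* **Step 1: separating the cells.** Condition on the observation times. If an observation interval $I$ has its endpoints in different cells, cut it at the cell boundary in $I$ nearest its midpoint, and reveal both increments. Under (P3), do this separately for each asset. The divergence can only increase.

Call the resulting intervals, cut or uncut, *pieces*. Assign each piece $P$ to the cell $Q$ that contains its endpoints that are original observation times. Every other cell that overlaps $P$ lies entirely in $P$, so
$$\langle c\rangle_P=I_d+\epsilon\tau_PM_Q,\qquad \tau_P=|P|^{-1}\int_{P\cap Q}\psi.$$
If $P$ comes from $I$ and $|I|\ge4h$, then $|P|\ge|I|/4$. Thus in all cases
$$|\tau_P|\le w(|I|),\qquad w(x)=1\wedge(4h/x).$$
Each piece involves only one mark. The data assigned to different cells are therefore independent under both hypotheses, and their divergences add.

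**Step 2: one cell.** Index the normalized increments assigned to $Q$ by $i$, and write $w_i$ for the bound on $|\tau_i|$. Given $M_Q=M$, these increments are independent. Under (P2) they are vectors with laws $N(0,I_d+\epsilon\tau_iM)$. Under (P1) and (P3) we list them as scalars, with laws $N(0,1+\epsilon\tau_iM_{jj})$ for the relevant asset $j$.

Let $1+\ell_i(M)$ be the density with respect to the standard normal law. Under that law $\ell_i$ is centred. In the vector case,
$$\|\ell_i(M)\|_2^2=\det(I_d-\epsilon^2\tau_i^2M^2)^{-1/2}-1\le C_0\epsilon^2w_i^2,$$
and the same bound holds for scalars. The two mixture densities satisfy $f_0\ge2^{-\nu}$ and
$$f_1-f_0=p\eta\sum_S\int\prod_{i\in S}\ell_i(M)\,\omega(M)\,dM,\tag{2}$$
where $S$ runs over all sets of indices. The terms of this sum are orthogonal.

Call $S$ *deficient* if $|S|<d$ under (P2), or if $S$ omits some asset under (P1) or (P3). The increments in $S$ have conditional characteristic function
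$$\exp\Big(-\frac12\sum_{i\in S}|z_i|^2-\operatorname{tr}BM\Big),\qquad B=\frac\epsilon2\sum_{i\in S}\tau_iz_iz_i^\top,$$
where in the scalar case $z_i$ is a multiple of the relevant coordinate vector. For deficient $S$, the matrix $B\in\mathcal S$ is singular. By (1) and uniqueness of Fourier transforms, $\int\prod_{i\in S}(1+\ell_i)\,\omega\,dM=0$.

Subsets of deficient sets are deficient. By inclusion–exclusion, all deficient terms of (2) therefore vanish. The other sets have at least two elements. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the contribution of $Q$ is at most
$$C\eta^2p^2\epsilon^4\,Y,\qquad Y=\sum_{S\text{ not deficient}}\ \prod_{i\in S}C_0w_i^2.\tag{3}$$

**Step 3: averaging over the clocks.** Put $C_1=(1+C_0)^d$. For one clock and $1\le k\le d$, define
$$Y_k=\sum_{|S|\ge k}\prod_{i\in S}C_1w_i^2,$$
where $S$ now runs over sets of pieces of that clock assigned to $Q$. We claim that
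$$\mathbb EY_k\le Cn|Q|(nh)^k.\tag{4}$$

Extend the clock to $\mathbb R$, and let $N$ be its number of points in $Q$. If $N=0$, there are no pieces. Otherwise there are at most $N-1$ inner pieces, with weights at most $1$, and at most two outer pieces. The outer weights are at most $w(E_-)$ and $w(E_+)$, where $E_\pm$ are the distances from $Q$ to the nearest points on either side. The variables $N,E_-,E_+$ are independent, and
$$\mathbb Ew(E_\pm)^2\le n\int_0^\infty w^2=8nh.$$

A set of size at least $k$ with $a\in\{0,1,2\}$ outer pieces requires $N\ge r:=1+(k-a)_+$. Since $n|Q|\le1$, such sets contribute at most
$$C(nh)^a\,\mathbb E\big[(1+C_1)^N\mathbf 1_{N\ge r}\big]\le C(nh)^a(n|Q|)^r\le Cn|Q|(nh)^k.$$
This proves (4).

Under (P2), $Y\le Y_d$. Under (P1), $Y\le Y_1$, because $(1+C_0x)^d\le1+C_1x$ on $[0,1]$. Under (P3), $Y$ is at most a product of $d$ independent copies of $Y_1$. In every case $\mathbb EY\le Cn|Q|(nh)^m$. The cells meeting $[0,T]$ have total length at most $3T$, so summing (3) proves the lemma. ∎

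To make the cell model stationary, take an independent Poisson process of intensity $1/h$ on $\mathbb R$. Divide each gap of length $x$ into $\lceil x/h\rceil$ equal cells. Let $\psi$ be $1$ on the first half of each cell and $-1$ on the second half. We put the partition in $\mathcal F_0$ and reveal it to the statistician, so Lemma 3 still applies.

**Lemma 4.** *There is $\epsilon_0\in(0,1/(4d)]$ such that both stationary cell models belong to $\mathcal P_{\rm st}$ whenever $h\le1$ and $p\epsilon^2\le\epsilon_0^2h^{2H}$. With $U=\operatorname{diag}(u)$, their transforms satisfy*
$$\mu_1(u)-\mu_0(u)=p\eta\epsilon^d e^{-\operatorname{tr}U}\det U\int\big(e^{-\epsilon\operatorname{tr}UM}+(-1)^de^{\epsilon\operatorname{tr}UM}\big)\varphi(M)\,dM,\tag{5}$$
*which is nonzero for $u\in(0,\infty)^d$. In both models, $\operatorname{Var}L_T(u)\le ph/T$.*

*Proof.* Stationarity and Assumption 2 are immediate. Cell endpoints and midpoints have total intensity at most $4/h$, and each mark is nonzero with probability at most $p$. Since $2H\le1$,
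$$\mathbb E|\sigma_s-\sigma_t|^2\le Cp\epsilon^2\big(1\wedge|s-t|/h\big)\le C\epsilon_0^2|s-t|^{2H}.$$
This gives Assumption 1 for small $\epsilon_0$.

For mixing, attach to each Poisson point an independent sequence of marks, to be used in the gap on its right. If $(0,t/2)$ contains a point, the process before time $0$ is determined by the marked points before $t/2$. If $(t/2,t)$ contains a point, the process after time $t$ is determined by those after $t/2$. Hence $\alpha(t)\le2e^{-t/(2h)}$, and $\int\alpha\le4\le K$.

Given the partition, $c_t$ has the law of $I_d+\epsilon M$ with $M\sim\pi_i$, because $\pi_i$ is symmetric. So (5) follows from (1). The integral is nonzero because $\operatorname{tr}UM>0$ on the support of $\varphi$.

Given the partition, $L_T(u)$ has mean $\mu_i(u)$ and is a sum of independent cell terms. Their variances are at most $p|Q\cap[0,T]|^2/T^2$, and these sum to at most $ph/T$. ∎

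**Proof of Theorem 1.** Define $\xi'_t$ as $\xi_t$, with each $\Gamma_j(I)$ replaced by $\langle A_j\rangle_I$. Let $\mathcal D$ be generated by the observation times, and put
$$\theta_t=\mathbb E[\xi_t-\xi'_t\mid\mathcal F_t\vee\mathcal D],\qquad \bar\xi_t=\mathbb E[\xi'_t\mid\mathcal F_\infty].$$
Both $|\xi_t|$ and $|\xi_t'|$ are bounded by $(dq_h)^{-1}\sum_k\mathbf 1_{\Omega_{t,k}}$, which has mean $1$ and second moment at most $1/q_h$. Lemma 1 therefore gives $\mathbb E\|\theta_t\|_{L^2(\lambda)}\le Ch^{2H}$.

The variables $\xi_t-\xi'_t-\theta_t$ are centred and uncorrelated at distances greater than $h$, by conditioning at the later time. The same holds for $\xi'_t-\bar\xi_t$, because disjoint windows have independent designs. The time averages of both families thus have second moment at most $Ch/(Tq_h)$, for every $u$.

It remains to treat $\bar\xi_t$. Choosing independent uniform points in the selected intervals gives a deterministic law $\kappa_t$ on $[t,t+h]^d$ with
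$$\bar\xi_t=\int\frac1d\sum_k\prod_jA_j(x_{j+k})\,d\kappa_t(x).$$
Under (P3), this uses the fact that the interval selected in a slot has the same law for every clock. Expand all products around the vector $A(x_1)$. The constant and linear terms cancel in the following difference, so
$$\Big|\frac1d\sum_k\prod_jA_j(x_{j+k})-\frac1d\sum_lG(x_l)\Big|\le C\sum_l|\sigma_{x_l}-\sigma_{x_1}|^2.\tag{6}$$
The right side has expectation $O(h^{2H})$.

Moreover, for each $l$,
$$\int_0^{T-h}\!\!\int G(x_l)\,d\kappa_t\,dt=\int_0^TG+O(h).$$
For Poisson designs this holds because the law of $x_l-t$ does not depend on $t$. On the grid, each interval is the $l$th one of the window for a set of times $t$ of length $1/n$.

Since $h/T\le h^{2H}$, we obtain
$$\mathbb E\|\hat L-L_T\|_{L^2(\lambda)}\le C\Big(h^{2H}+\sqrt{h/(Tq_h)}\Big).$$
Under (G), this is $O(r_\infty)$. For Poisson designs the second term is of order $(Tn^{m+1}h^m)^{-1/2}$. If $h_*\le1/n$, both terms are of order $h_*^{2H}$. Otherwise $n^{-2H}\le(Tn)^{-1/2}$, and the bound is $O((Tn)^{-1/2})$. ∎

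**Proof of Theorem 2.** The constant models $c=I_d$ and $c=(1+x)I_d$ have divergence at most $CTnx^2$ for small $x$. The two-point method (Tsybakov, 2009, Chapter 2) gives the lower bound $(Tn)^{-1/2}$ in every design.

Under (G), compare $c=I_d$ with
$$c_t=\big(1+x\,n^{-H}\sin(2\pi nt)\mathbf 1_{t\le\lfloor nT\rfloor/n}\big)I_d,$$
for a small constant $x$. Both models belong to $\mathcal P$, and their data have the same law. By strong convexity of the exponential on bounded intervals, their values of $L_T(u)$ differ by at least $C^{-1}n^{-2H}$.

Now consider a Poisson design. If $h_*>1/n$, or if $h_*$ exceeds a fixed constant $h_0$, then $r_m\asymp(Tn)^{-1/2}$ and we are done. Otherwise take the stationary cell models with
$$h=h_*,\qquad p=h^{2H},\qquad \epsilon=\epsilon_0.$$
Lemma 3 bounds the divergence by $C\eta^2$. By Pinsker's inequality, we can fix $\eta$ so that the total variation distance is at most $1/4$. By (5), the gap $\Delta=|\mu_1(u)-\mu_0(u)|$ is a positive constant times $h^{2H}$.

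The definition of $h_*$ gives $h/T=h^{4H}(nh)^{m+1}\le h^{4H}$. Hence $\operatorname{Var}L_T(u)\le h^{6H}$ by Lemma 4. For small $h_0$, Chebyshev's inequality shows that $|L_T(u)-\mu_i(u)|\le\Delta/4$ with probability at least $7/8$ in model $i$.

For any estimator, the two events $\{|\tilde L-\mu_i(u)|<\Delta/2\}$ are disjoint. Their probabilities under the respective models therefore sum to at most $5/4$. It follows that $|\tilde L-L_T(u)|\ge\Delta/4$ with probability at least $1/4$ in one of the two models. ∎

**Proof of Theorem 3.** For $H\ge1/4$, use Theorem 1 and the constant models above. Let $H<1/4$. In this proof put $m=2$ under (P2), $m=3$ under (P3), and $h=n^{-(m+1)/(4H+m)}$. Then $n^{-3/2}\le h\le n^{-1}$, and the claimed rate is $h^{2H}$.

*Lower bound.* Use a two-asset cell model, and let the remaining assets be independent standard Brownian motions. Take equal cells of length $h'=1/\lceil1/h\rceil$, with $\psi(t)=\sin(2\pi t/h')$, $p=1$, and $\epsilon$ a small multiple of $h^H$. Every realization of the marks gives a model in the deterministic class.

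Lemma 3 bounds the divergence by $C\eta^2$. Apply (1) with $d=2$ and $B=\epsilon\psi(t)\operatorname{diag}(u_1,u_2)$, and integrate over $t$. The prior means of $L_1(u)$ then differ by at least $C^{-1}\eta h^{2H}$. The prior variances are $O(\epsilon^2h)=o(h^{4H})$. The last step of the proof of Theorem 2 now applies for large $n$, and the constant models cover bounded $n$.

*Upper bound.* We combine two scales, in the manner of Smolyak (1963). For $S\subset\{1,\dots,d\}$ with $|S|=2$, let $\xi_t^S$ be the two-asset statistic of Section 2 on $[t,t+h]$. For $|S|=1$, add any second asset with its argument set to zero. Put $\xi_t^\emptyset=1$.

Write $a_j(t)=A_j(t+h/2)$ and $a_S=\prod_{j\in S}a_j$. Lemma 1 and (6) give, uniformly in $t$,
$$\mathbb E\xi_t^S=\int a_S(t+y)\,\kappa(dy)+O(h^{2H}).$$
Here $\kappa$ is a law on $[-h/2,h/2]$. It is symmetric because the design is invariant under reflection of the window.

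If clock $j$ has exactly two times in $[t+j/n,t+(j+1)/n]$, with interval $I$ between them, put $\zeta_t^j=2e\,\Gamma_j(I)$. Otherwise put $\zeta_t^j=0$. The factor $2e$ is the reciprocal of the probability of this event. So $\tilde a_j(t)=\mathbb E\zeta_t^j$ takes values in $[0,1]$, is $H$-Hölder with a bounded constant, and satisfies $|\tilde a_j-a_j|\le Cn^{-H}$. With $t_1=1-(d+1)/n$, define
$$\tilde L=\int_0^{t_1}\sum_{|S'|\le2}\ \sum_{S\subset S'}(-1)^{|S'\setminus S|}\,\xi_t^S\prod_{j\notin S}\zeta_t^j\,dt.$$

The factors in each product use disjoint windows, so they are independent. Put $v=\prod_{j\notin S}\tilde a_j$. For $0\le y\le h/2$, a change of variables gives
$$\begin{aligned}&\int_0^{t_1}[a_S(t+y)+a_S(t-y)-2a_S(t)]\,v(t)\,dt\\&\qquad=-\int_0^{(t_1-y)_+}[a_S(t+y)-a_S(t)]\,[v(t+y)-v(t)]\,dt+O(h)=O(h^{2H}).\end{aligned}$$
By the symmetry of $\kappa$, it follows that
$$\mathbb E\tilde L=\int_0^{t_1}\sum_{|S'|\le2}\ \prod_{j\in S'}(a_j-\tilde a_j)\prod_{j\notin S'}\tilde a_j\,dt+O(h^{2H}).$$
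The same sum over all $S'$ equals $\prod_ja_j$, and the omitted terms are $O(n^{-3H})$. The bias is thus $O(h^{2H}+n^{-3H}+n^{-1})=O(h^{2H})$.

Each product in $\tilde L$ is bounded by $C|\xi_t^S|$. Its autocovariance is $O(1/q_h)$ at lags up to $h$, where $q_h\asymp(nh)^{m+1}$. At larger lags it is $O(1)$, since the two copies of $\xi^S$ are independent and $\mathbb E|\xi_t^S|\le1$. Beyond lag $(d+1)/n$ it vanishes. Hence $\operatorname{Var}\tilde L\le C(h/q_h+1/n)\le Ch^{4H}$. ∎

**Proof of Theorem 4.** *Upper bounds.* Variables bounded by $1$ and separated by time $t$ have covariance at most $4\alpha(t)$. So $\operatorname{Var}L_T(u)\le8K/T$, and Theorem 1 gives $\mathbb E\|\hat L-\mu\|_{L^2(\lambda)}\le C\varrho_m$. Taking $\lambda$ to be a point mass proves the upper bound in (a).

For (b), clip $\hat L$ to $[0,1]$ and substitute it for $\mu$ in $D$, obtaining $\hat D$. Take $\lambda$ uniform on the unit square, and then on each of its two edges along the axes. This gives $\mathbb E|\hat D-D|\le C\varrho_m$. By Markov's inequality, the test that rejects when $\hat D>a'\varrho_m/2$ has total error at most $4C/a'$.

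*Lower bounds.* We use the stationary cell models. When $d=2$ and $p=1$, the entries $M_{11}$ and $M_{22}$ are independent under $\pi_0$, so model 0 satisfies the null hypothesis. By (5), model 1 has the same marginal transforms, and
$$D\ge C^{-1}\eta\epsilon^2.\tag{7}$$

Suppose first that $\varrho_m>T^{-1/2}$. Then $h_*\le1/n$ and $\varrho_m=h_*^{2H}$. Take $h=h_*$ and $\eta=\eta_0$, a constant. For (a), take $p=h^{2H}$ and $\epsilon=\epsilon_0$. For (b), take $p=1$ and $\epsilon=\epsilon_0h^H$. In both cases Lemma 4 applies, and Lemma 3 bounds the divergence by $C\eta_0^2$. By (5) and (7), the separation is at least $C^{-1}\eta_0\varrho_m$.

Suppose next that $\varrho_m=T^{-1/2}$. Take $h=p=1$, $\epsilon=\epsilon_0$ and $\eta=\eta_0T^{-1/2}$. Reveal the marks of all cells meeting $[0,T]$. Their expected number is $O(T)$, and $\chi^2(\pi_1\|\pi_0)\le C\eta^2$. The divergence is again at most $C\eta_0^2$, and the separation is again at least $C^{-1}\eta_0\varrho_m$.

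In either case, choose $\eta_0$ so that the total variation distance is at most $\gamma\wedge\frac12$. Every test then has total error at least $1-\gamma$, which proves (b). The two-point method gives (a). ∎
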